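# A Rate-Distortion Characterization for Nonlinear Semantic Sources: General Tasks and the Case of Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic rate distortion function of a Gaussian observation is known to be a log-determinant program when the intrinsic state is linear in the observation and the distortions are quadratic. This paper treats states whose components are arbitrary, possibly random, functions of linear features of the observation, under squared error or any integrable loss with finitely many decisions. The state constraint of the linear program is replaced by a scalar Bayes risk. The resulting formula is shown to be correct up to $o(r)$ nats, where $r$ is the rank of the features, whenever a cubic sum $\chi$ of feature correlations tends to zero and the feature spectrum is suitably bounded. The features are deterministic and known to the encoder. For well-conditioned features, the formula is correct for all such tasks if and only if $\chi\to0$. A closed form is obtained for multi-label classification.

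## I. Introduction

In the model of Liu, Shao, Zhang and Poor [1], a source is a pair $(S,X)$. The encoder sees the extrinsic observation $X$, and the decoder reproduces both $X$ and the hidden intrinsic state $S$. Let $X\sim\mathcal N(0,\mathbf K)$ and $S=\mathbf HX+Z$, with $Z$ centered and independent of $X$. Under quadratic distortions, [1, Theorem 2] gives the minimum rate as

$$\min\Big\{\tfrac12\log\frac{\det\mathbf K}{\det\mathbf\Delta}:\ \mathbf O\prec\mathbf\Delta\preceq\mathbf K,\ \operatorname{tr}(\mathbf{H\Delta H}^T)\le D_s-\operatorname{tr}\mathbf K_Z,\ \operatorname{tr}\mathbf\Delta\le D_o\Big\}.\tag{1}$$

The proof depends on both distortions being functions of an error covariance. For a nonlinear state, or another loss, the whole shape of the decoder's posterior matters, and the encoder can adapt that shape to $\mathbf H$. Nonlinear relationships and categorical states are both left open in [1]. Two examples are:

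- **Tagging.** Many linear classifiers act on a common embedding of a signal, and the state is the list of their labels.
- **Feature coding.** The state is the output of a wide layer of nonlinear units, reproduced under squared error.

The contributions of this paper are as follows.

- We extend (1) to such states, with no smoothness assumption. The error is negligible compared with the rank of $\mathbf H$ when the features are numerous and weakly correlated (Theorem 1).
- For well-conditioned features, we prove that our correlation condition is also necessary (Theorem 2). In particular, an error term is unavoidable.
- We prove a conditional central limit theorem for fixed directions, valid for an arbitrary description of $X$ (Lemma 2).

Section II sets up the problem and Section III states the results. Section IV evaluates the formula, and Section V concludes. Logarithms are natural.

### A. Related Works

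The model belongs to indirect rate distortion theory [3], and a preliminary study of binary classification appears in [2]. Later work covers second-order asymptotics [4], side information [5], several terminals with Gaussian mixtures [6], strategic linear Gaussian models [7], and numerical evaluation [8]. Nonlinear distortions have long been understood at high resolution [9]. The closest solved nonlinear problem we know of is the quantization of two Gaussian matrices for computing their product, due to Ordentlich and Polyanskiy [10]. We know of no earlier extension of (1) to general nonlinearities and losses away from high resolution.

Approximate normality of projections goes back to Sudakov [11] and Diaconis and Freedman [12], and Reeves [13] gave a conditional version. In those results the directions are drawn independently of the distribution being projected. They do not apply here, because the encoder chooses the posterior after seeing the directions.

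We borrow two ideas. Regularizing a posterior by a few extra observations is the pinning method of Montanari [14], with Gaussian versions due to Eldan [15] and to El Alaoui and Montanari [16]. Conditioning on a small net is taken from mean-field approximation [17], [18].

## II. System Model and Problem Formulation

Let $X\sim\mathcal N(0,\mathbf K)$ in $\mathbb R^m$, with $\mathbf K\succ\mathbf O$. Let $\mathbf H$ have rows $h_1^T,\dots,h_l^T$, scaled so that each feature $U_j=h_j^TX$ has unit variance.

A *task* consists of a channel $p(s|u)$ and a loss $d(s,\hat s)\ge0$. The state is $S=(S_1,\dots,S_l)$, where $S_j$ has law $p(\cdot|U_j)$ given $X$. Its components need not be conditionally independent. Throughout, a task is of one of two kinds:

- the reproduction alphabet is finite, and $\mathbb E\,d(S_1,\hat s)<\infty$ for each $\hat s$;
- $S_1$ is a Euclidean vector with finite second moment, and $d$ is squared error.

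Given positive weights $w_j$ summing to one, the distortions are

$$d_s(s,\hat s)=\sum_jw_j\,d(s_j,\hat s_j),\qquad d_o(x,\hat x)=\|x-\hat x\|^2 .$$

The semantic rate distortion function is the infimum of the rates of block codes that encode i.i.d. copies of $X$ and meet expected distortions $(D_s,D_o)$. By [1, Theorem 1],

$$R(D_s,D_o)=\inf I(X;\hat S,\hat X),\tag{2}$$

over Markov chains $S\leftrightarrow X\leftrightarrow(\hat S,\hat X)$ with $\mathbb E\,d_s\le D_s$ and $\mathbb E\,d_o\le D_o$. The usual condition for abstract alphabets [20] holds, since constant reproductions have finite expected distortion.

**Description of the task.** Put $\ell(u,\hat s)=\mathbb E[d(S_1,\hat s)|U_1=u]$. For a law $\nu$ of a feature, and for $0\le v\le1$, define

$$b(\nu)=\inf_{\hat s}\int\ell(u,\hat s)\,\nu(du),\qquad \psi(v)=\mathbb E\,b\big(\mathcal N(\sqrt{1-v}\,\xi,\,v)\big),$$

where $\xi\sim\mathcal N(0,1)$. Thus $\psi(v)$ is the Bayes risk after a Gaussian measurement that leaves variance $v$. No code has state distortion below $\psi(0)$.

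**Lemma 1.** *Every sequence of random probability measures $\nu_i$ whose mean $\mathbb E\nu_i$ is the standard Gaussian law has a subsequence converging in distribution, for the weak topology. If $\nu$ is the limit, then $\mathbb E\,b(\nu_i)\to\mathbb E\,b(\nu)$ along that subsequence. The function $\psi$ is continuous and nondecreasing.*

*Proof:* See Appendix A. □

**Description of the features.** Let $a_j=\mathbf K^{1/2}h_j$. These are unit vectors, and $\rho_{ij}=a_i^Ta_j$ is the correlation of $U_i$ and $U_j$. Define

$$r=\operatorname{rank}\mathbf H,\qquad\mathbf\Sigma=\sum_jw_ja_ja_j^T,\qquad\chi=r\sum_{i,j}w_iw_j|\rho_{ij}|^3 .$$

The $r$ nonzero eigenvalues of $\mathbf\Sigma$ average to $1/r$. We call the features *$B$-flat* if these eigenvalues are at most $B/r$. We call them *$B$-conditioned* if, in addition, these eigenvalues are at least $1/(Br)$. For $B$-flat features,

$$\sum_{i,j}w_iw_j\rho_{ij}^2=\operatorname{tr}\mathbf\Sigma^2\le \frac Br,\qquad\text{so}\qquad\chi\le r\sum_jw_j^2+B\max_{i\ne j}|\rho_{ij}|.\tag{3}$$

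With equal weights, $\chi$ is therefore small when $l\gg r$ and the pairwise correlations are small. For example, a union of $k$ mutually unbiased bases of $\mathbb R^r$ has $B=1$ and $\chi\le1/k+r^{-1/2}$. The dimension $m\ge r$ is unrestricted, and may be much larger than $l$.

## III. Semantic Rate Distortion Function

Define

$$
\begin{aligned}
R_{\mathcal G}(D_s,D_o)=\inf\ &\mathbb E\Big[\tfrac12\log\frac{\det\mathbf K}{\det\mathbf\Delta}\Big]\\
\text{s.t. }&\mathbf O\prec\mathbf\Delta\preceq\mathbf K,\quad\mathbb E\sum_jw_j\psi(h_j^T\mathbf\Delta h_j)\le D_s,\quad\mathbb E\operatorname{tr}\mathbf\Delta\le D_o ,
\end{aligned}\tag{4}
$$

where $\mathbf\Delta$ is a random matrix with finitely many values, representing time sharing. The function $R_{\mathcal G}$ is convex and nonincreasing. It is finite for $D_s>\psi(0)$ and $D_o>0$.

For $S_j=U_j$ and squared error, $\psi(v)=v$ and time sharing is unnecessary. If $w_j$ is taken proportional to the variance of the $j$-th unnormalized feature, then (4) becomes (1), after rescaling $D_s$ and adding $\operatorname{tr}\mathbf K_Z$.

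**Theorem 1.** *Fix a task, $B\ge1$ and $\epsilon>0$. There is $\chi_0>0$, independent of $m$, $l$, $\mathbf K$, $\mathbf H$ and the weights, with the following property. If the features are $B$-flat and $\chi\le\chi_0$, then for all $D_s\ge\psi(0)+\epsilon$ and all $D_o>0$,*

$$R_{\mathcal G}(D_s,D_o)-\epsilon r\ \le\ R(D_s,D_o)\ \le\ R_{\mathcal G}(D_s,D_o).$$

*The upper bound needs no assumption on the features.*

*Proof:* See Appendix B. □

At fixed $D_s$, the state constraint adds $O(r)$ nats to the ordinary rate distortion function of $X$. Theorem 1 determines this added cost to within $o(r)$, however large the total rate is.

The converse rests on the next lemma. It says that, at a small cost in rate, any description can be refined so that most features have nearly Gaussian posteriors, whose variances are nearly determined by a short index $T$. Write $\kappa_n$ for the $n$-th cumulant and $|T|$ for the number of values of $T$.

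**Lemma 2.** *Consider finitely or countably many $B$-flat features. Let $W$ be any random variable and $N\ge1$ an integer. There exist $W'$, consisting of $W$ and independent noisy measurements of $X$, and a function $T$ of $W'$, such that the conditional law $\nu_j$ of $U_j$ given $W'$ and its variance $v_j$ satisfy*

$$I(X;W')\le I(X;W)+\frac r{2N},\tag{5}$$

$$\sum_jw_j\,\mathbb E|\kappa_n(\nu_j)|\le c_n\big(N^{-1/2}+N^{n-1}\sqrt\chi\big),\qquad n\ge3,\tag{6}$$

$$\sum_jw_j\,\mathbb E\big|v_j-\mathbb E[v_j|T]\big|\le\frac{8B}N,\tag{7}$$

$$\log|T|\le r\chi N^{12}\log(1+2N^3).\tag{8}$$

*The constant $c_n$ depends only on $n$.*

*Proof:* See Appendix A. □

### A. Necessity of the Correlation Condition

When $\chi$ is not small, the encoder can do better than (4). It first describes $X$ coarsely, and then directs the remaining rate toward features lying near a decision boundary.

**Theorem 2.** *Let $S_j=\operatorname{sign}U_j$, with Hamming loss. For every $B\ge1$ there is $c>0$ such that every $B$-conditioned family of features satisfies*

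$$R(D_s,\operatorname{tr}\mathbf K)\le R_{\mathcal G}(D_s,\operatorname{tr}\mathbf K)-c\chi^2r$$

*for some $D_s\ge c$.*

*Proof:* See Appendix C. □

This task has $\psi(0)=0$, so the two theorems combine into an exact criterion.

**Corollary 1.** *For a sequence of $B$-conditioned families, with $B$ fixed, the following are equivalent:*

- *$\chi\to0$;*
- *for every task and every $\epsilon>0$, $(R_{\mathcal G}-R)/r\to0$ uniformly over $D_s\ge\psi(0)+\epsilon$ and $D_o>0$.*

### B. Generalization of Theorem 1

A multiclass label, or the output of a small network, depends on several features at once. Fix $q$, and let $U_j=\mathbf H_jX\in\mathbb R^q$ with $\mathbf H_j\mathbf K\mathbf H_j^T=\mathbf I_q$. Put

$$\mathbf A_j=\mathbf K^{1/2}\mathbf H_j^T,\qquad \mathbf\Sigma=\sum_jw_j\mathbf A_j\mathbf A_j^T,\qquad r=\operatorname{rank}\mathbf\Sigma .$$

In the definition of $\chi$, replace $|\rho_{ij}|$ by the operator norm $\|\mathbf A_i^T\mathbf A_j\|$. For $\mathbf O\preceq\mathbf C\preceq\mathbf I_q$, let $\psi(\mathbf C)=\mathbb E\,b(\mathcal N(M,\mathbf C))$, where $M\sim\mathcal N(0,\mathbf I_q-\mathbf C)$.

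**Corollary 2.** *Theorem 1 holds in this setting, with $\psi(\mathbf H_j\mathbf\Delta\mathbf H_j^T)$ in (4).*

*Proof:* See Appendix D. □

## IV. Weighted Reverse Water-Filling

From here on, including the appendices, we use whitened coordinates. We replace $X$ by $\mathbf K^{-1/2}X$ and $\mathbf\Delta$ by $\mathbf K^{-1/2}\mathbf\Delta\mathbf K^{-1/2}$. Then $X\sim\mathcal N(0,\mathbf I)$ and $U_j=a_j^TX$. The Lagrangian of (4) is

$$\mathcal L_{\lambda,\mu}(\mathbf\Delta)=-\tfrac12\log\det\mathbf\Delta+\lambda\operatorname{tr}(\mathbf{K\Delta})+\mu\sum_jw_j\psi(a_j^T\mathbf\Delta a_j),\qquad\mathbf O\prec\mathbf\Delta\preceq\mathbf I .$$

We use the following matrix form of classical reverse water-filling, in which $(\cdot)_+$ acts on eigenvalues.

**Lemma 3.** *Suppose $\mathbf O\prec\mathbf\Delta\preceq\mathbf I$ and $\mathbf\Delta^{-1}=\mathbf A+\mathbf\Psi$, where $\mathbf\Psi\succeq\mathbf O$ and $\mathbf\Psi(\mathbf I-\mathbf\Delta)=\mathbf O$. Then $\mathbf\Psi=(\mathbf I-\mathbf A)_+$.*

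*Proof:* The identity $\mathbf I-\mathbf A=\mathbf\Psi-(\mathbf\Delta^{-1}-\mathbf I)$ writes $\mathbf I-\mathbf A$ as a difference of positive semidefinite matrices whose product is zero. □

Consider a minimizer of $\mathcal L_{\lambda,\mu}$ at which $\psi$ is differentiable at each $a_j^T\mathbf\Delta a_j$. The Karush-Kuhn-Tucker (KKT) conditions are then the hypotheses of Lemma 3, with

$$\mathbf A=2\lambda\mathbf K+2\mu\sum_jw_j\psi'(a_j^T\mathbf\Delta a_j)\,a_ja_j^T .\tag{9}$$

Hence $\mathbf\Delta$ shares the eigenvectors of $\mathbf A$, and an eigenvalue $\alpha$ of $\mathbf A$ receives distortion $\min(1,1/\alpha)$. The task enters only through the self-consistent weights $\psi'$.

### A. Case Study: Tight Frames and Classification

Let $\mathbf K=\mathbf I$ and $B=1$, so that $r\mathbf\Sigma$ is the projection onto the span of the features. Split $\mathbf\Delta$ along this span, with diagonal blocks $\mathbf\Delta_1$ and $\mathbf\Delta_2$, and put $v_j=a_j^T\mathbf\Delta a_j$. We have $\det\mathbf\Delta\le\det\mathbf\Delta_1\det\mathbf\Delta_2$. Moreover,

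$$\log\det\mathbf\Delta_1=r\sum_jw_ja_j^T(\log\mathbf\Delta_1)a_j\le r\sum_jw_j\log v_j,\qquad\operatorname{tr}\mathbf\Delta_1=r\sum_jw_jv_j ,$$

where the inequality is Jensen's. Let $v_\perp=\operatorname{tr}\mathbf\Delta_2/(m-r)$. Then $\mathbf\Delta$ is no better than time sharing among the matrices $\operatorname{diag}(v_j\mathbf I_r,v_\perp\mathbf I_{m-r})$ with probabilities $w_j$. So (4) reduces to a problem in two scalars.

**Classification.** For sign labels and Hamming loss, $\psi(v)=\pi^{-1}\arcsin\sqrt v$. The rate is linear in $(\log v,\log v_\perp)$ and both distortions are convex in it, so time sharing does not help. For $0<D_s\le1/2$ and $0<D_o\le m$,

$$R_{\mathcal G}=\frac r2\log\frac1v+\frac{m-r}2\log\frac1{v_\perp},$$

$$v=\min\Big\{\sin^2(\pi D_s),\frac{D_o}m\Big\},\qquad v_\perp=\min\Big\{1,\frac{D_o-rv}{m-r}\Big\}.$$

The second term is omitted if $m=r$. By Theorem 1, this is the semantic rate distortion function up to $o(r)$ as $\chi\to0$.

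For instance, a label error rate of $10\%$ with $D_o=m$ requires about $1.69r$ bits. By contrast, $r$ independent labels have $\chi=1$ and require about $0.53r$ bits.

**Squared features.** For $S_j=U_j^2$ and squared error, $\psi(v)=2(2v-v^2)$. With $D_o=m$, the limiting state distortion at rate $rx$ is the lower convex envelope of $2(2e^{-2x}-e^{-4x})$. The envelope is linear for $x$ below approximately $0.628$, so time sharing cannot be dropped from (4). Up to scale, this is the curve found in [10] for matrix multiplication.

## V. Conclusion

For many weakly correlated features, the log-determinant formula extends from linear states to general tasks, which enter only through the function $\psi$. Among well-conditioned features, $\chi\to0$ is exactly the condition for this extension. The result is asymptotic, and the compactness argument gives no explicit value of $\chi_0$. A rate of convergence, and the value of $R$ when $\chi$ stays bounded away from zero, are not determined here.

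## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The argument works on $\mathbb R^q$ for any $q$. Let $\gamma$ be the standard Gaussian law. Since $\mathbb E\nu_i=\gamma$, Markov's inequality and Prokhorov's theorem show that the laws of the $\nu_i$ are tight. Every limit again has mean $\gamma$.

For a finite reproduction alphabet, approximate each $\ell(\cdot,\hat s)$ in $L^1(\gamma)$ by a bounded continuous $\ell'(\cdot,\hat s)$. The corresponding functional $b'$ is bounded and weakly continuous. For every random $\nu$ with mean $\gamma$,

$$\mathbb E|b(\nu)-b'(\nu)|\le\sum_{\hat s}\|\ell(\cdot,\hat s)-\ell'(\cdot,\hat s)\|_{L^1(\gamma)} .$$

The convergence follows.

For squared error, let $g(u)=\mathbb E[S_1|U_1=u]$. Then $\mathbb E\,b(\nu)=\mathbb E\|S_1\|^2-\mathbb E\|\int g\,d\nu\|^2$. By Jensen's inequality, the square root of the last expectation is $1$-Lipschitz in $g\in L^2(\gamma)$. We may thus approximate $g$ by bounded continuous functions in the same way.

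Continuity of $\psi$ is a special case of this convergence. Monotonicity holds because a Gaussian measurement with larger residual covariance is a degraded version of one with smaller residual covariance. □

### B. Proof of Lemma 2

Let $V\sim\mathcal N(0,\mathbf I_r)$ be the projection of $X$ onto the span of the $a_j$, and regard the $a_j$ as vectors in $\mathbb R^r$.

*Step 1: Choice of $W'$.* Let $Y_i=V+NZ_i$, where the $Z_i$ are standard Gaussian vectors independent of each other and of everything else. Put

$$W_k=(W,Y_1,\dots,Y_k),\qquad\mathbf C_k=\operatorname{cov}(V|W_k),\qquad M_{n,j,k}=\mathbb E[U_j^n|W_k].$$

Consider

$$e_k=\frac1r\,\mathbb E\operatorname{tr}(\mathbf C_k-\mathbf C_{k+1})+\sum_{n\ge1}\frac{2^{-n}}{\mathbb E\,\xi^{2n}}\sum_jw_j\,\mathbb E(M_{n,j,k+1}-M_{n,j,k})^2 .$$

All terms are nonnegative. Telescoping and orthogonality of martingale increments give $\sum_ke_k\le2$. Choose $k<N$ with $e_k\le2/N$, and set $W'=W_k$. Then (5) holds, since

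$$I(X;Y_1,\dots,Y_k|W)\le I(X;Y_1,\dots,Y_k)=\frac r2\log\Big(1+\frac k{N^2}\Big).$$

*Step 2: Cumulants.* Let $\nu_j^+$ be the law of $U_j$ given $W_{k+1}$. The cumulant $\kappa_n$ is a polynomial in the first $n$ moments. By Jensen's inequality, every $L^p$ norm of a conditional moment is bounded by a Gaussian moment. Hence $e_k\le 2/N$ and the Cauchy-Schwarz inequality give

$$\sum_jw_j\,\mathbb E|\kappa_n(\nu_j^+)-\kappa_n(\nu_j)|\le c_n'N^{-1/2}.\tag{10}$$

Write $Z=Z_{k+1}$ and $\hat V=\mathbb E[V|W_{k+1}]$. The law of $V$ given $W_{k+1}$ is its law given $W_k$, reweighted by

$$x\mapsto\exp\big((N^{-2}V+N^{-1}Z)^Tx-\tfrac12N^{-2}\|x\|^2\big).$$

Fix $(V,W_k)$ and move $Z$ in the direction $a_j$. This tilts $\nu_j^+$ exponentially. The $(n-1)$-th derivative of its mean $a_j^T\hat V$ in that direction is therefore $N^{-(n-1)}\kappa_n(\nu_j^+)$. All these derivatives are square integrable, so Gaussian integration by parts applies for almost every $(V,W_k)$.

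Let $\beta_j=\operatorname{sign}\kappa_n(\nu_j)$, which is a function of $W_k$. With $\mathrm{He}_{n-1}$ the monic Hermite polynomial, integration by parts yields

$$N^{-(n-1)}\sum_jw_j\,\mathbb E[\beta_j\kappa_n(\nu_j^+)]=\mathbb E[\hat V^TF],\qquad F=\sum_jw_j\beta_j\,\mathrm{He}_{n-1}(a_j^TZ)\,a_j .$$

Now $\mathbb E\|\hat V\|^2\le r$. Since $Z$ is independent of the $\beta_j$, for $n\ge3$ we also have

$$\mathbb E\|F\|^2=(n-1)!\sum_{i,j}w_iw_j\,\mathbb E[\beta_i\beta_j]\,\rho_{ij}^n\le(n-1)!\,\frac\chi r .$$

Thus $\mathbb E[\hat V^TF]\le\sqrt{(n-1)!\,\chi}$. Together with (10), this proves (6).

*Step 3: Variances.* Split $\mathbf C_k=\mathbf C'+\mathbf C''$, where $\mathbf C'=\mathbf C_k(\mathbf I+N^{-2}\mathbf C_k)^{-1}$. Both parts are positive semidefinite, and $\mathbf C'\preceq N^2\mathbf I$.

Given $W_k$, the matrix $\mathbf C'$ is the error covariance of the best affine estimator of $V$ from $Y_{k+1}$. So $\mathbb E\operatorname{tr}\mathbf C_{k+1}\le\mathbb E\operatorname{tr}\mathbf C'$, and $\mathbb E\operatorname{tr}\mathbf C''\le2r/N$. By flatness,

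$$\sum_jw_j\,\mathbb E[a_j^T\mathbf C''a_j]\le\frac{2B}N.\tag{11}$$

Consider the linear map $\mathbf C\mapsto(a_j^T\mathbf Ca_j)_j$, from symmetric matrices with the Frobenius norm to $\ell^2(w)$. Its composition with its adjoint has kernel $\rho_{ij}^2$. The fourth powers of its singular values therefore sum to $\sum_{i,j}w_iw_j\rho_{ij}^4\le\chi/r$.

Since $\|\mathbf C'\|_F\le N^2\sqrt r$, the vector $v'=(a_j^T\mathbf C'a_j)_j$ lies in a fixed ellipsoid. The number $d_0$ of its semi-axes longer than $1/N$ satisfies

$$d_0\le(N^3\sqrt r)^4\,\chi/r=N^{12}r\chi .$$

The projection of $v'$ onto these axes has norm at most $N^2$, because $0\le v_j'\le N^2$. The remaining component has norm at most $1/N$.

The $d_0$-dimensional ball of radius $N^2$ has a $(1/N)$-net with at most $(1+2N^3)^{d_0}$ points. Let $T$ be the net point nearest to the projection of $v'$. This gives (8), and $v'$ is within $2/N$ of a function of $T$. Hence $\sum_jw_j\mathbb E|v_j'-\mathbb E[v_j'|T]|\le4/N$. Adding twice (11), and using $B\ge1$, proves (7). □

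## Appendix B: Proof of Theorem 1

For the upper bound, write $X=\hat X+E$, with $\hat X$ and $E\sim\mathcal N(0,\mathbf\Delta)$ independent and Gaussian. Let $\hat S_j$ be the Bayes decision given $\hat X$. Its risk is $\psi(a_j^T\mathbf\Delta a_j)$, and $I(X;\hat S,\hat X)=-\frac12\log\det\mathbf\Delta$. Time sharing in (2) gives $R\le R_{\mathcal G}$.

Suppose the lower bound fails. Then there is a sequence of $B$-flat sources with $\chi\to0$, levels $D_s\ge\psi(0)+\epsilon$ and $D_o>0$, and reproductions $W=(\hat S,\hat X)$ admissible in (2), such that

$$I(X;W)<R_{\mathcal G}(D_s,D_o)-\epsilon r.\tag{12}$$

Apply Lemma 2 with $N=\lceil\log(1/\chi)\rceil$. The right sides of (6) and (7) tend to zero, and $N\log|T|=o(r)$. Define

$$\mathbf\Delta_t=\mathbb E[\operatorname{cov}(X|W')\,|\,T=t],\qquad\bar v_j=a_j^T\mathbf\Delta_Ta_j=\mathbb E[v_j|T].$$

The Gaussian maximum entropy bound, (5), and optimality of the conditional mean give

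$$-\tfrac12\mathbb E\log\det\mathbf\Delta_T\le I(X;W)+o(r),\qquad\mathbb E\operatorname{tr}(\mathbf K\mathbf\Delta_T)\le D_o.\tag{13}$$

In particular, $\mathbf\Delta_t\succ\mathbf O$ for every $t$ of positive probability. We first show that $\mathbf\Delta_T$ nearly meets the state constraint. We then enforce $\mathbf\Delta\preceq\mathbf I$.

### A. The State Constraint

Let $J$ be an independent index with law $w$. Then $\mathbb E\nu_J=\mathcal N(0,1)$ and $\mathbb E\bar v_J\le1$. Pass to a subsequence along which $(\nu_J,\bar v_J)$ converges in distribution to some $(\nu,v)$.

Clipping the integrand $u^n$ changes the $n$-th moment of $\nu_J$ by an amount that is uniformly small in $L^1$, because the mean measure is fixed. So the moments, and hence the cumulants, converge jointly with $(\nu_J,\bar v_J)$.

By (6), all cumulants of $\nu$ of order at least three vanish almost surely. By (7), its variance is $v$. Gaussian laws are determined by their moments, so $\nu=\mathcal N(M,v)$ for some random $M$.

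To identify the law of $M$, we use Talagrand's inequality [19]: the squared quadratic Wasserstein distance from any law $P$ to the standard Gaussian $\gamma$ is at most $2D(P\|\gamma)$. Applied conditionally on $T$, it gives $V^\circ\sim\mathcal N(0,\mathbf I_r)$, independent of $(T,J)$, with

$$\mathbb E\|V-V^\circ\|^2\le2I(V;T)\le2\log|T| .$$

By flatness, $\mathbb E(U_J-a_J^TV^\circ)^2\le2B\log|T|/r\to0$. The variable $a_J^TV^\circ$ is standard normal and independent of $\bar v_J$. Therefore, for bounded Lipschitz $f$ and $g$,

$$\mathbb E\Big[g(v)\int f\,d\nu\Big]=\lim\mathbb E[g(\bar v_J)f(U_J)]=\mathbb E\,g(v)\,\mathbb Ef(\xi).$$

So, given $v$, the sum of $M$ and an independent $\mathcal N(0,v)$ variable is standard normal. The conditional characteristic function of $M$ is then $e^{-(1-v)\theta^2/2}$. This forces $v\le1$ and $M\sim\mathcal N(0,1-v)$ given $v$. Consequently $\mathbb E\,b(\nu)=\mathbb E\,\psi(v)$.

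Each $\hat S_j$ is a function of $W'$, so $\mathbb E\,b(\nu_J)\le D_s$. Lemma 1 now yields

$$\mathbb E\sum_jw_j\,\psi(\min\{\bar v_j,1\})\le D_s+o(1).\tag{14}$$

### B. Supporting Multipliers

The point $(D_s,D_o)$ is interior to the domain of the convex nonincreasing function $R_{\mathcal G}$. A subgradient there gives $\lambda,\mu\ge0$ such that

$$R_{\mathcal G}(D_s,D_o)+\lambda D_o+\mu D_s\le\mathcal L_{\lambda,\mu}(\mathbf\Delta)\qquad\text{for all }\mathbf O\prec\mathbf\Delta\preceq\mathbf I.\tag{15}$$

We claim that $\mu=O(r)$. Fix $v_0\in(0,1)$ with $\psi(v_0)\le\psi(0)+\epsilon/2$, and let $\mathbf P$ be the projection onto the span of the features. Replace any $\mathbf\Delta$ by $(\mathbf\Delta^{-1}+(v_0^{-1}-1)\mathbf P)^{-1}$. This makes every feature variance at most $v_0$, does not increase the observation distortion, and adds at most $\frac r2\log(1/v_0)$ to the rate. Hence

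$$\frac{\mu\epsilon}2\le R_{\mathcal G}(\psi(0)+\epsilon/2,D_o)-R_{\mathcal G}(D_s,D_o)\le\frac r2\log\frac1{v_0}.\tag{16}$$

### C. The Covariance Constraint

For each $t$, let $\mathbf\Delta_t^*$ minimize $f_0(\mathbf\Delta)=-\frac12\log\det\mathbf\Delta+\lambda\operatorname{tr}(\mathbf{K\Delta})$ subject to

$$\mathbf O\prec\mathbf\Delta\preceq\mathbf I,\qquad a_j^T\mathbf\Delta a_j\le a_j^T\mathbf\Delta_ta_j\quad\text{for all }j .$$

This convex program has a minimizer and is strictly feasible. Its KKT conditions read

$$(\mathbf\Delta_t^*)^{-1}=2\lambda\mathbf K+\mathbf M_t+\mathbf\Psi_t .$$

Here $\mathbf M_t$ is a nonnegative combination of the $a_ja_j^T$, and $\mathbf\Psi_t=(\mathbf I-2\lambda\mathbf K-\mathbf M_t)_+$ by Lemma 3.

The Lagrangian of this program is minimized at $\mathbf\Delta_t^*$. Evaluating it at $\mathbf\Delta_t$, and using $\mathbf\Delta_t\preceq\mathbb E[XX^T|T=t]$, gives

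$$\mathbb Ef_0(\mathbf\Delta_T^*)\le\mathbb Ef_0(\mathbf\Delta_T)+\tfrac12\mathbb E\operatorname{tr}\big(\mathbf\Psi_T(XX^T-\mathbf I)\big).\tag{17}$$

Since $\mathbb E[XX^T]=\mathbf I$, we may replace $\mathbf\Psi_t$ in the last term by $\mathbf Q_t=\mathbf\Psi_t-(\mathbf I-2\lambda\mathbf K)_+$. Clearly $\|\mathbf Q_t\|\le1$.

We also have $\|\mathbf Q_t\|_F\le4\sqrt r$. Indeed, $\mathbf Q_t=g(\mathbf E_1)-g(\mathbf E_0)$, where

$$g(u)=(2-1/u)_+,\qquad\mathbf E_1=(\mathbf I+2\lambda\mathbf K+\mathbf M_t)^{-1},\qquad\mathbf E_0=(\mathbf I+2\lambda\mathbf K)^{-1}.$$

The difference $\mathbf E_1-\mathbf E_0$ has rank at most $r$ and norm at most one. The function $g$ is $4$-Lipschitz on $(0,1]$. Expanding in the two eigenbases shows that $\|g(\mathbf E_1)-g(\mathbf E_0)\|_F\le4\|\mathbf E_1-\mathbf E_0\|_F$.

For $|u|\le1/4$ we have $-u-\frac12\log(1-2u)\le2u^2$. So, for $N\ge4$,

$$\log\mathbb E\exp\big(N^{-1}\operatorname{tr}(\mathbf Q_t(XX^T-\mathbf I))\big)\le 32r/N^2 .$$

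Summing the exponentials over $t$ and applying Jensen's inequality,

$$\mathbb E\max_t\operatorname{tr}\big(\mathbf Q_t(XX^T-\mathbf I)\big)\le N\log|T|+32r/N=o(r).\tag{18}$$

Finally, $a_j^T\mathbf\Delta_T^*a_j\le\min\{\bar v_j,1\}$ and $\psi$ is nondecreasing. Combining (13), (14) and (16)–(18),

$$\mathbb E\,\mathcal L_{\lambda,\mu}(\mathbf\Delta_T^*)\le I(X;W)+\lambda D_o+\mu D_s+o(r).$$

By (15), $R_{\mathcal G}(D_s,D_o)\le I(X;W)+o(r)$. This contradicts (12). □

## Appendix C: Proof of Theorem 2

Below, $c$ and $C$ are positive constants depending only on $B$, and may change from line to line. Recall that $\psi(v)=\pi^{-1}\arcsin\sqrt v$, so

$$\psi'(v)=\frac1{2\pi\sqrt{v(1-v)}}\ge\frac1\pi .$$

*Step 1: The best fixed covariance.* Let $\mu=2\pi Br$. A minimizer of $\mathcal L_{0,\mu}$ may be taken equal to the identity on the orthogonal complement of the features, by the block determinant inequality used in Section IV. We therefore work in $\mathbb R^r$. Call the minimizer $\mathbf\Delta$, and put $v_j=a_j^T\mathbf\Delta a_j$.

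No $v_j$ equals one. Otherwise, scaling $\mathbf\Delta$ by $1-t$ would gain order $\sqrt t$ and cost $O(t)$. So (9) applies and gives $\mathbf\Delta^{-1}\succeq(2\mu/\pi)\mathbf\Sigma\succeq4\mathbf I$, whence $\mathbf\Psi=\mathbf O$.

Let $L=\|\mathbf\Delta^{-1}\|$. Then $1/L\le v_j\le1/4$ and $\psi'(v_j)\le\sqrt L/\pi$. By (9), $L\le4B^2\sqrt L$, so $L\le16B^4$.

*Step 2: A two-stage test channel.* Let $Y_1=V+Z_1$ and $\xi_j=a_j^TY_1/\sqrt2$. The $\xi_j$ are standard normal, with correlations $\rho_{ij}$. Given a symmetric matrix $\mathbf M=\mathbf M(Y_1)$ and $\delta>0$ with $\delta\|\mathbf M\|\le1$, let

$$Y_2=(\mathbf\Delta^{-1}+\delta\mathbf M-2\mathbf I)^{1/2}V+Z_2 .$$

Here $Z_1$ and $Z_2$ are independent standard Gaussian noises. The posterior of $V$ given $(Y_1,Y_2)$ is Gaussian with covariance $\mathbf\Delta'=(\mathbf\Delta^{-1}+\delta\mathbf M)^{-1}$. The variances $v_j'=a_j^T\mathbf\Delta'a_j$ lie in $[1/(L+1),1/3]$.

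Given $Y_1$, the Bayes error probability for label $j$ is $\phi(\xi_j,v_j')$, where

$$\phi(\xi,v)=\int Q(|x|/\sqrt v)\,p_{\xi,v}(x)\,dx .$$

Here $Q$ is the Gaussian tail function, and $p_{\xi,v}$ is the density of $\mathcal N(\xi/\sqrt2,\frac12-v)$.

The first factor satisfies $\partial_v=\frac12\partial_x^2$ away from zero, and its $x$-derivative jumps by $-2/\sqrt{2\pi v}$ at zero. The second satisfies $\partial_v=-\frac12\partial_x^2$. Integration by parts gives

$$\partial_v\phi(\xi,v)=\frac{p_{\xi,v}(0)}{\sqrt{2\pi v}}=\frac{\exp(-\xi^2/(2-4v))}{2\pi\sqrt{v(1/2-v)}} .$$

Thus $|\partial_v\phi|$ and $|\partial_v^2\phi|$ are at most $C$ on our range of $v$. For standard normal $\xi$, we have $\mathbb E\,\phi(\xi,v)=\psi(v)$ and

$$\mathbb E[(\xi^2-1)\,\partial_v\phi(\xi,v)]=-\frac{\psi'(v)}{2(1-v)}\le-\frac1{2\pi}.\tag{19}$$

*Step 3: The adaptive choice.* Set

$$f_j(\xi)=\partial_v\phi(\xi,v_j)-\psi'(v_j),\qquad\mathbf M=r\sum_jw_jf_j(\xi_j)\,a_ja_j^T .$$

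Then $\mathbb E\mathbf M=\mathbf O$ and $\|\mathbf M\|\le C$. By concavity, the rate does not increase:

$$I(V;Y_1,Y_2)=\tfrac12\mathbb E\log\det(\mathbf\Delta^{-1}+\delta\mathbf M)\le-\tfrac12\log\det\mathbf\Delta.\tag{20}$$

Let $D_s=\sum_jw_j\mathbb E\,\phi(\xi_j,v_j')$ and $D_s^0=\sum_jw_j\psi(v_j)$. Let $\mathbf M_0=r\sum_jw_j\psi'(v_j)a_ja_j^T$, which is deterministic and has norm at most $C$. Flatness gives $r\sum_jw_j(v_j'-v_j)^2\le B\|\mathbf\Delta'-\mathbf\Delta\|_F^2$. By Taylor's theorem,

$$r(D_s-D_s^0)\le\mathbb E\operatorname{tr}\big((\mathbf M+\mathbf M_0)(\mathbf\Delta'-\mathbf\Delta)\big)+C\,\mathbb E\|\mathbf\Delta'-\mathbf\Delta\|_F^2 .$$

Insert $\mathbf\Delta'-\mathbf\Delta=-\delta\mathbf{\Delta M\Delta}+\delta^2\mathbf{\Delta M\Delta}'\mathbf{M\Delta}$. Using $\mathbb E\mathbf M=\mathbf O$ and $\operatorname{tr}(\mathbf{M\Delta M\Delta})\ge L^{-2}\|\mathbf M\|_F^2$, we obtain

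$$r(D_s-D_s^0)\le(-\delta L^{-2}+C\delta^2)\,\mathbb E\|\mathbf M\|_F^2\le-c\,\mathbb E\|\mathbf M\|_F^2\tag{21}$$

for a sufficiently small $\delta$ depending only on $B$.

*Step 4: Size of the gain.* Let $f_{jn}$ be the coefficients of $f_j$ in the orthonormal Hermite basis. Then

$$\mathbb E\|\mathbf M\|_F^2=r^2\sum_{n\ge1}\sum_{i,j}w_iw_jf_{in}f_{jn}\,\rho_{ij}^{n+2}.$$

Each inner sum is nonnegative by the Schur product theorem. By (19), $f_{j2}\le-1/(2\sqrt2\,\pi)$ for every $j$. Keeping only $n=2$, and then using the Cauchy-Schwarz inequality and (3),

$$\mathbb E\|\mathbf M\|_F^2\ge\frac{r^2}{8\pi^2}\sum_{i,j}w_iw_j\rho_{ij}^4\ge\frac{r^2}{8\pi^2}\cdot\frac{(\chi/r)^2}{B/r}=\frac{r\chi^2}{8\pi^2B}.$$

So (21) gives $D_s^0-D_s\ge c\chi^2$. Also $D_s\ge\psi(1/(L+1))\ge c$, because $\phi$ increases in $v$.

By definition (4), $\mathcal L_{0,\mu}(\mathbf\Delta)\le R_{\mathcal G}(D_s,\operatorname{tr}\mathbf K)+\mu D_s$. Taking $\hat X=0$ and using (20),

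$$R(D_s,\operatorname{tr}\mathbf K)\le\mathcal L_{0,\mu}(\mathbf\Delta)-\mu D_s^0\le R_{\mathcal G}(D_s,\operatorname{tr}\mathbf K)-c\chi^2r .\qquad\square$$

## Appendix D: Proof of Corollary 2

The upper bound is unchanged. For the converse, choose a dense sequence $\theta_1,\theta_2,\dots$ in the unit sphere of $\mathbb R^q$ that includes the coordinate vectors and their normalized pairwise sums.

Apply Lemma 2 to the unit vectors $\mathbf A_j\theta_k$, with weights $2^{-k}w_j$. This family has rank $r$, is $B$-flat, and has cubic sum at most $\chi$. Since each $k$ has a fixed positive weight, the errors in (6) and (7) tend to zero for each $k$ separately.

In Appendix B-A, let $\nu_j$ be the posterior on $\mathbb R^q$, and replace $\bar v_j$ by $\bar{\mathbf C}_j=\mathbf A_j^T\mathbf\Delta_T\mathbf A_j$. In a limit $(\nu,\mathbf C)$, every projection of $\nu$ along a $\theta_k$ is Gaussian with variance $\theta_k^T\mathbf C\theta_k$. Hence $\nu=\mathcal N(M,\mathbf C)$. The same coupling and characteristic function argument gives $\mathbf C\preceq\mathbf I$ and $M\sim\mathcal N(0,\mathbf I-\mathbf C)$ given $\mathbf C$.

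Define

$$\bar\psi(\mathbf C)=\max\{\psi(\mathbf C'):\ \mathbf O\preceq\mathbf C'\preceq\mathbf C,\ \mathbf C'\preceq\mathbf I\}.$$

This function is bounded and upper semicontinuous, and equals $\psi$ when $\mathbf C\preceq\mathbf I$. So (14) holds with $\bar\psi(\bar{\mathbf C}_j)$ in place of $\psi(\min\{\bar v_j,1\})$.

In Appendix B-B, use $\psi(v_0\mathbf I)$. In Appendix B-C, impose the constraints $\mathbf A_j^T\mathbf\Delta\mathbf A_j\preceq\mathbf A_j^T\mathbf\Delta_t\mathbf A_j$. The multiplier $\mathbf M_t$ is still positive semidefinite with rank at most $r$, so (17) and (18) hold. Since $\psi(\mathbf A_j^T\mathbf\Delta_T^*\mathbf A_j)\le\bar\psi(\bar{\mathbf C}_j)$, the same contradiction follows. □

## References

[1] J. Liu, S. Shao, W. Zhang, and H. V. Poor, "An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation," arXiv:2201.12477, 2022.

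[2] J. Liu, W. Zhang, and H. V. Poor, "A rate-distortion framework for characterizing semantic information," in *Proc. IEEE ISIT*, 2021.

[3] H. S. Witsenhausen, "Indirect rate distortion problems," *IEEE Trans. Inf. Theory*, 1980.

[4] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," arXiv:2401.14962, 2024.

[5] T. Guo, Y. Wang, J. Han, H. Wu, B. Bai, and W. Han, "Semantic compression with side information: A rate-distortion perspective," arXiv:2208.06094, 2022.

[6] Y. Shi, S. Shao, Y. Wu, J. Chen, and W. Zhang, "Semantic-aware multi-terminal coding for Gaussian mixture sources," arXiv:2303.06391, 2023.

[7] E. Akyol, "Semantic rate distortion and posterior design: Compute constraints, multimodality, and strategic inference," arXiv:2602.03949, 2026.

[8] P. A. Stavrou and M. Kountouris, "The role of fidelity in goal-oriented semantic communication: A rate distortion approach," *IEEE Trans. Commun.*, 2023.

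[9] T. Linder and R. Zamir, "High-resolution source coding for non-difference distortion measures: The rate-distortion function," *IEEE Trans. Inf. Theory*, 1999.

[10] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[11] V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Soviet Math. Dokl.*, 1978.

[12] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[13] G. Reeves, "Conditional central limit theorems for Gaussian projections," in *Proc. IEEE ISIT*, 2017.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

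[16] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[17] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

[18] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Related Fields*, 2017.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[20] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.
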